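# What a Value Function Is Worth: Minimax-Optimal Gradient Estimation under Parameter Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Value functions are the main tool for reducing the variance of score-function gradients. When actions share parameters, even an exact value function leaves noise, and removing all of it involves an expectation over exponentially many continuations. We determine how much noise any unbiased estimator can remove with a given number of value-function evaluations. For every autoregressive policy, the minimax variance from $K$ passes along action sequences is $\Lambda/K$, up to an explicit finite-population term. Here $\Lambda$ is the value of an optimal stopping problem whose payoff is the top eigenvalue of the Fisher information still to come. The lower bound covers arbitrary adaptive tree search. The upper bound comes from a closed-form matrix recursion whose coefficients do not depend on the reward. We also solve the problem up to universal constants for inexact critics and for bounded rewards, and we approximate the on-policy optimum in polynomial time. Finally, for horizon $d$, actor–critic is within a factor $O(\log^2 d)$ of the on-policy optimum, and this factor is unavoidable if the policy is seen only along the sampled passes.

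## 1 Introduction

A model that learns from a solver, a verifier or an agent run produces a sequence of $d$ actions and receives one number. Its gradient is usually estimated by REINFORCE (Williams, 1992), with a learned action-value function $Q$ as a control variate.

Zhao, Zhang and Wang (2026) show that parameter sharing can leave this estimator arbitrarily far from variance-optimal, even when $Q$ is exact. They decompose the remaining noise by actions and remove its projection onto the rows of a network. Their correction uses conditional expectations of the gradient itself, which they obtain for discrete actions by enumerating continuations. With unlimited enumeration, however, the variance can be made zero. The underlying question therefore needs a budget: **how much variance can an unbiased estimator remove with $K$ evaluations of the value function, and which estimator does it?**

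We answer this question for every policy, in the worst case over rewards. Let $F_z$ be the Fisher information of the actions that remain after a prefix $z$, and put

$$\Lambda=\max_{\text{stopping times }\tau}\ \mathbb E\,\|F_{b_{\le\tau}}\|,\qquad \lambda_{\max}=\max_z\|F_z\|,$$

where $\|\cdot\|$ is the operator norm. The minimax variance per unit of reward variance is $\Lambda/K$, up to a term that vanishes when there are many contexts. Without a value function, the trace of the Fisher matrix $F=F_\emptyset$ takes the place of $\Lambda$. An exact value function is thus worth a factor $\operatorname{tr}F/\Lambda$, an effective rank of the policy.

The optimal estimator is actor–critic with one change. At each step, the running gradient is multiplied by a matrix that has conditional mean equal to the identity and is built from $F_z$. The weights shrink the gradient in the directions where the chosen branch will add more noise later. Table 1 compares this estimator with the alternatives.

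**Table 1.** Worst-case second moment of a single-sample estimator, for a centered reward of unit variance and an exact $Q$.

| Estimator | Second moment | Needs |
|---|---|---|
| REINFORCE, importance sampled | $\operatorname{tr}F$ | one reward call |
| Row-wise correction (Zhao et al.) | can exceed $(d-1)\Lambda$ | all continuations |
| Actor–critic | $O(\lambda_{\max}\log^2d)$, sharp | one pass |
| This paper, on-policy | $\lambda_{\max}$, optimal on-policy | one pass and $F_z$ |
| This paper | $\Lambda$, optimal | one pass and $F_z$ |

## 2 Related Works

**Optimal baselines.** Greensmith et al. (2004), Keane and Gao (2022), Li et al. (2026) and Zhao et al. (2026) minimize variance over a prescribed family of baselines for a fixed reward. Tokui and Sato (2017) prove optimality of local marginalization, within a class of estimators, when parameters are not shared. We optimize over all unbiased algorithms and charge for what they learn about the reward.

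**Trajectory-wise control variates.** Pankov (2018), Cheng et al. (2019) and Pan et al. (2026) also cancel the noise of later actions. With exact values, their estimators reduce to the actor–critic estimator of Section 4.1. Our treatment of inexact critics uses their residual construction. Huang and Jiang (2020) reach zero variance in deterministic environments when $\nabla_\theta Q$ is supplied as well. Their Cramér–Rao bound is zero in our setting, so it does not measure the cost of obtaining $\nabla_\theta Q$.

**Rollout allocation and lower bounds.** Khomich et al. (2026) and Wang et al. (2026) derive Neyman-type allocations for specified estimators. Paczolay et al. (2026) prove oracle lower bounds for finding stationary policies. These results do not give the minimax variance of a given policy. Our lower-bound method extends the finite-population argument of Godambe and Joshi (1965) to adaptive queries on a tree.

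**Matrix paraproducts.** The actor–critic estimator is the adjoint of a matrix Carleson embedding, whose logarithmic loss is known (Katz, 1997; Nazarov et al., 2002). Lemma 4.1 is a standard Rademacher–Menshov argument, and Example 4.2 adapts the triangular-truncation example in Mei (2006). Lemma 4.3 is a constructive tree version of the completion principle of Arveson (1975) and Parrott (1978). Its potential resembles the Bellman functions of Culiuc and Treil (2015). Our contribution is to show that this completion solves the estimation problem, with matching lower bounds against all algorithms.

## 3 Problem Statement

**Black-box learning setting.** A policy with parameter $\theta\in\mathbb R^n$ generates $b=(b_1,\dots,b_d)$. Each action has at most $V$ values, where $V\ge2$, and all conditional probabilities $p(v\mid z)$ are positive. Prefixes of length less than $d$ are *nodes*, and complete sequences are *leaves*. We write $z_j=b_{<j}$, write $z\preceq y$ if $z$ is a prefix of $y$, and let $P(z)$ be the probability of $z$. A context can be included as a first action with zero score.

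Put $s(z,v)=\nabla_\theta\log p(v\mid z)$ and $S(b)=\sum_js(z_j,b_j)$. The target is $g=g(f)=\mathbb E[fS]$ for a deterministic reward $f$. For a random vector, $\operatorname{Var}$ is the trace of the covariance.

**Values.** Let $Q(z,v)=\mathbb E[f\mid zv]$, and let $A(z,v)$ be $Q(z,v)$ minus its mean under $p(\cdot\mid z)$. Define

$$c_z=\sum_vp(v\mid z)A(z,v)s(z,v),\qquad \alpha_z=\sum_vp(v\mid z)A(z,v)^2 .$$

Orthogonality of martingale differences gives

$$g=\sum_zP(z)c_z,\qquad \operatorname{Var}f=\sum_zP(z)\alpha_z. \tag{1}$$

**Passes.** A *pass* at $b$ returns $Q(z_j,v)$ for all $j$ and $v$. This is the table used by one step of an action-dependent control variate, and it includes $f(b)$. An *estimator* knows the policy and learns about $f$ only through passes. It may choose them randomly and adaptively, with unlimited computation. Its *cost* is the supremum over $f$ of its expected number of passes.

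We study estimators satisfying

$$\mathbb E\hat g=g(f)\quad\text{and}\quad \operatorname{Var}\hat g\le t\operatorname{Var}f\qquad\text{for every }f. \tag{2}$$

Let $K^*(t)$ be the infimum of their costs. Let $t^*(K)$ be the infimum of the values of $t$ attainable at cost at most $K$.

**Parameter sharing.** Sharing enters through the matrices

$$J_z=\sum_vp(v\mid z)s(z,v)s(z,v)^\top,\qquad F_z=\operatorname{Cov}(S\mid z)=J_z+\sum_vp(v\mid z)F_{zv},$$

with $F_b=0$ at leaves. Put $\lambda_z=\|F_z\|$ and $w_z=P(z)\lambda_z$. An *antichain* $\mathcal A$ is a set of nodes none of which is a prefix of another. Stopping times correspond to antichains, so

$$\Lambda=\max_{\mathcal A}\sum_{z\in\mathcal A}w_z\le\lambda_{\max}.$$

We repeatedly use the following consequences of Cauchy–Schwarz, valid for all $u\in\mathbb R^n$:

$$(u^\top c_z)^2\le\alpha_z\,u^\top J_zu,\qquad 2u^\top c_z-u^\top J_zu\le\alpha_z. \tag{3}$$

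## 4 Minimax-Optimal Control Variate

We start from the estimator that uses $Q$ to cancel both the current and the later actions. We then show that it can lose an unbounded factor and derive the correction that closes the gap.

### 4.1 The Actor–Critic Estimator

By (1), $\hat g_{\rm AC}=\sum_jc_{z_j}$ with $b\sim P$ is unbiased. It costs one pass.

**Lemma 4.1.** *For every policy and reward,*
$$\mathbb E|\hat g_{\rm AC}|^2\le(1+\log_2d)^2\,\lambda_{\max}\operatorname{Var}f .$$

The proof is in Appendix A.1. The logarithm comes from correlations between $c_{z_j}$ at different steps.

### 4.2 Why Actor–Critic Is Not Minimax-Optimal

> **Example 4.2.** Take actions in $\{\pm1\}$ and the logistic policy $p(v\mid z)=(1+e^{-2v\theta^\top h(z)})^{-1}$ at $\theta=0$. The actions are uniform and $s(z,v)=vh(z)$. Let the features remember earlier actions with harmonic decay:
> $$h(z_j)=\sum_{i<j}\frac{b_i}{j-i}\,e_i .$$
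> Hilbert's inequality says that the matrix $(1/(a+a'+1))_{a,a'\ge0}$ has norm at most $\pi$. Hence, for a prefix $z$ of length $k$,
> $$u^\top F_zu=\sum_{j>k}\Big(\sum_{i\le k}\frac{u_ib_i}{j-i}\Big)^2+\sum_{k<i<j}\frac{u_i^2}{(j-i)^2}\le\pi^2|u|^2 .$$
> Thus $\lambda_{\max}\le\pi^2$. Now take $f=d^{-1/2}\sum_jb_j$, which has variance one. With $H_k=\sum_{i=1}^k1/i$,
> $$\hat g_{\rm AC}=d^{-1/2}\sum_iH_{d-i}\,b_ie_i,\qquad \operatorname{Var}\hat g_{\rm AC}\sim\ln^2d .$$
> The correction below has variance at most $\pi^2$ on this policy, for all unit-variance rewards and all $d$.

### 4.3 A General Framework for Minimax-Optimal Estimators

For $D\succeq0$ define

$$\|y\|_D^2=\sup_u\,(2u^\top y-u^\top Du).$$

This equals $y^\top D^\dagger y$ if $y$ is in the range of $D$, and is infinite otherwise. The next lemma distributes the gradient over the leaves. Each leaf's share uses only the values on its own path.

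**Lemma 4.3 (Distribution of the gradient).** *Fix a prefix $y_0$. Suppose matrices $D_z\succeq0$ are given at all prefixes $z\succeq y_0$, and that at each such node*
$$D_z+P(z)J_z\preceq\bar D_z:=\sum_vD_{zv}.$$
*Define vectors by*
$$x_{y_0}=0,\qquad x_{zv}=D_{zv}\bar D_z^\dagger\,\big(x_z+P(z)c_z\big). \tag{4}$$
*Then*
$$\sum_{b\succeq y_0}x_b=\sum_{z\succeq y_0}P(z)c_z,\qquad \sum_{b\succeq y_0}\|x_b\|^2_{D_b}\le\sum_{z\succeq y_0}P(z)\alpha_z .$$

*Proof.* Put $x=x_z+P(z)c_z$. By the hypothesis and (3), for every $u$,

$$2u^\top x-u^\top\bar D_zu\le(2u^\top x_z-u^\top D_zu)+P(z)\alpha_z .$$

Hence $\|x\|^2_{\bar D_z}\le\|x_z\|^2_{D_z}+P(z)\alpha_z$. This is finite by induction, so $x$ is in the range of $\bar D_z$. Therefore $\sum_vx_{zv}=x$ and

$$\sum_v\|x_{zv}\|^2_{D_{zv}}=x^\top\bar D_z^\dagger\Big(\sum_vD_{zv}\Big)\bar D_z^\dagger x=\|x\|^2_{\bar D_z}.$$

Summing these relations over the nodes gives both claims. ∎

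**Choice of the matrices.** For a nonnegative measure $\mu$ on leaves, write $\mu(z)$ for the mass below $z$. If $\mu(z)\ge w_z$ for all nodes $z\succeq y_0$, then

$$D_z=\mu(z)I-P(z)F_z \tag{5}$$

satisfies the hypothesis with equality, and $D_b=\mu(b)I$.

The smallest such measure is found by optimal stopping. Given any numbers $m_z\ge0$, put $U_b=0$ and $U_z=\max\{m_z,\sum_vU_{zv}\}$. By induction, $U_z$ is the largest sum of $m$ over an antichain below $z$. Start with mass $U_\emptyset$ at the root and split it so that each child $zv$ receives at least $U_{zv}$. This gives a measure with

$$\mu(z)\ge m_z\ \text{ for all }z,\qquad \mu(\emptyset)=\max_{\mathcal A}\sum_{z\in\mathcal A}m_z. \tag{6}$$

Take $m=w$, so that $\mu(\emptyset)=\Lambda$, and take $y_0=\emptyset$. Sample $b\sim\mu/\Lambda$ and return $\hat g=\Lambda x_b/\mu(b)$. Lemma 4.3 and (1) give

$$\mathbb E\hat g=g,\qquad \mathbb E|\hat g|^2\le\Lambda\operatorname{Var}f. \tag{7}$$

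Our main theorem says that no other use of the value function does better.

**Theorem 4.4.** *For $t>0$ define*
$$W(t)=\max_{\mathcal A}\sum_{z\in\mathcal A}\frac{w_z}{w_z+t},\qquad \Phi(t)=\max_{\mathcal A}\sum_{z\in\mathcal A}\min\Big\{1,\frac{w_z}{t}\Big\}.$$
*The following hold for every policy.*

1. $W(t)\le K^*(t)\le\Phi(t)\le\min\{2W(t),\Lambda/t\}$.
2. *Let $\omega$ be the largest $w_z$ in an antichain attaining $\Lambda$. For every $K>0$,*
$$\frac\Lambda K-\omega\le t^*(K)\le\frac\Lambda K .$$
3. *Among unbiased one-pass estimators, the minimum of $\sup_f\mathbb E|\hat g|^2/\operatorname{Var}f$ over nonconstant $f$ is exactly $\Lambda$. If the pass must be drawn from $P$, the minimum is exactly $\lambda_{\max}$.*

See Appendix A.2 for the proof. The lower bound hides an independent sign below each node of an antichain. Values higher in the tree reveal none of these signs, so one pass can learn only one of them.

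The term $\omega$ accounts for exhausting a finite tree. Suppose the first action is a context and no context has probability above $\rho$. Then $F_\emptyset$ is the average of its children's matrices, so a maximizing antichain can avoid the root, and $\omega\le\rho\lambda_{\max}$. With many contexts, the minimax variance is therefore $\Lambda/K$ with leading constant one.

**The on-policy correction.** Take $\mu=\kappa P$ with $\kappa>\lambda_{\max}$, and write $x_z=P(z)Y_z$. Recursion (4) becomes

$$Y_{zv}=(\kappa I-F_{zv})\Big(\kappa I-\sum_{v'}p(v'\mid z)F_{zv'}\Big)^{-1}(Y_z+c_z). \tag{8}$$

If $F_z$ depends only on the length of $z$, as for a factorized policy, every weight is the identity. In that case actor–critic is already minimax on-policy.

### 4.4 Learned Critics and Bounded Rewards

In black-box learning, $Q$ is replaced by an arbitrary fitted table $\hat Q$. A *critic pass* returns $\hat Q$ along a sequence, and an *oracle call* returns one value $f(b)$. Put

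$$\hat Q(z)=\sum_vp(v\mid z)\hat Q(z,v),\qquad \hat f(b)=\hat Q(\emptyset)+\sum_j\big(\hat Q(z_j,b_j)-\hat Q(z_j)\big).$$

The advantages of $\hat f$ are $\hat Q(z,v)-\hat Q(z)$. A critic pass therefore provides an exact pass for $\hat f$. If $\hat Q=Q$, then $\hat f=f$.

**Theorem 4.5.** *Fix $t,\tau>0$ and put*
$$W_0(\tau)=\sum_b\frac{P(b)|S(b)|^2}{P(b)|S(b)|^2+\tau}\le\frac{\operatorname{tr}F}{\tau}.$$
*Consider estimators that, for every pair $(f,\hat Q)$, are unbiased and satisfy*
$$\operatorname{Var}\hat g\le t\operatorname{Var}\hat f+\tau\,\mathbb E(f-\hat f)^2 .$$
*If such an estimator uses at most $N$ oracle calls and $K$ critic passes in expectation, then*
$$N\ge W_0(\tau),\qquad N+K\ge W(t).$$
*There is one with $N=W_0(\tau)$ and $K\le\Phi(t)+W_0(\tau)$.*

See Appendix A.3. One estimator thus attains the exact minimum number of oracle calls and, within a factor of four, the minimum total number of queries. The critic's error is paid for at the rate $\operatorname{tr}F$, and the part it explains at the rate $\Lambda$.

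We next return to exact passes and restrict the rewards to $[0,1]$. Let the first action be a context $x$ with probability $\rho_x$. Within context $x$, with $P$ the conditional law, define

$$B_x=\inf_q\ \Big(\sum_b\frac{P(b)^2}{q(b)}\Big)\max_{\mathcal A}\sum_{z\in\mathcal A}q(z)\,\|\operatorname{Cov}_q(S\mid z)\|,$$

where $q$ ranges over positive probability measures on the leaves of that context. Put $B=(\sum_x\rho_x\sqrt{B_x})^2$.

**Theorem 4.6.** *For every policy and integer $K\ge1$, the minimax variance over rewards with values in $[0,1]$, among unbiased estimators of cost at most $K$, lies between*
$$\frac{B}{288K}-\sum_x\rho_x^2\lambda_x\qquad\text{and}\qquad\frac BK .$$

See Appendix A.4. The estimator is (7) after a change of measure. The lower bound places signs at all depths at once and stops their sum to keep the reward bounded.

### 4.5 Computing the Correction

The matrices $F_z$ depend only on the policy, so they can be estimated without querying the reward or the critic. Errors in these estimates never cause bias.

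> **Algorithm 1: Fisher-weighted actor–critic.**
> *Input:* a critic $\hat Q$ and matrices $D_z\succ0$, ideally $D_z=\kappa I-F_z$.
> 1. Sample $b\sim P$. Make one oracle call and one critic pass at $b$. Set $Y=0$.
> 2. For $j=1,\dots,d$, compute $\hat c_j=\sum_vp(v\mid z_j)\hat Q(z_j,v)s(z_j,v)$ and update
> $$Y\leftarrow D_{z_jb_j}\Big(\sum_vp(v\mid z_j)D_{z_jv}\Big)^{-1}(Y+\hat c_j).$$
> 3. Return $Y+(f(b)-\hat f(b))S(b)$.

Each weight has conditional mean $I$, so $\mathbb EY=g(\hat f)$. The output is therefore unbiased for every critic and every choice of the $D_z$.

**Theorem 4.7.** *Given $\kappa\ge\lambda_{\max}$ with $\kappa>0$, and $0<\varepsilon\le1$, the matrices used by Algorithm 1 can be generated from*
$$O\big(Vd^5\varepsilon^{-2}(d\log(4V/\varepsilon)+\log n)\big)$$
*rollouts of the policy alone, with polynomially many further arithmetic and matrix operations, so that*
$$\mathbb E|Y|^2\le(1+2\varepsilon)\,\kappa\operatorname{Var}\hat f .$$

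See Appendix A.5. The additional rollouts cannot be dispensed with. Call an estimator *local* if it learns about the policy only from its passes, each of which also returns $p(\cdot\mid z_j)$ and $s(z_j,\cdot)$ along the sequence. Actor–critic is local.

**Theorem 4.8.** *There is $c>0$ such that, for all large $d$, some reward $f:\{\pm1\}^d\to\{0,1\}$ has the following property. Let $\ln^2d\le K\le2^{\lfloor\sqrt d\rfloor-3}$. Every local estimator that makes at most $K$ passes, biased or not, has*
$$\mathbb E|\hat g-g|^2\ge\frac{c\ln^2d}{K}$$
*on some logistic policy with $\lambda_{\max}\le30$.*

See Appendix A.6. Together with Lemma 4.1, this shows that averaging $K$ actor–critic samples is minimax among local estimators on this class, up to a constant. Knowledge of the policy improves the rate by a factor of order $\log^2d$.

## 5 Discussion of the Results

**When does a value function help?** When the finite-population terms are small, Theorems 4.4 and 4.5 show that it saves a factor $\operatorname{tr}F/\Lambda$ in queries. This factor satisfies

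$$1\le\operatorname{tr}F/\Lambda\le\min\{n,\ d(V-1)\}.$$

The first inequality follows from $\sum_{z\in\mathcal A}P(z)F_z\preceq F$. The second follows from $\Lambda\ge\|F\|$ and from $\Lambda\ge\mathbb E\|J_{z_j}\|\ge\mathbb E\operatorname{tr}J_{z_j}/(V-1)$ for each $j$. With one shared scalar parameter, the factor is one.

**Can the row-wise correction be made cheap?** Not from black-box access to the values. Take $d$ uniform signs with one shared parameter and $s(z,v)=v$, so that $F_z=d-|z|$. Here the row-wise estimator of Zhao et al. has zero variance. The antichain at depth $k<d$ gives

$$t^*(K)\ge(d-k)\big(1/K-2^{-k}\big).$$

Taking $k=d-1$ shows that zero variance requires $2^{d-1}$ passes. Taking $k=\lceil\log_2(dK)\rceil$ gives $t^*(K)\ge(1-o(1))d/K$ whenever $1\le K\le2^{o(d)}$. Importance-sampled REINFORCE already achieves $d/K$ for centered rewards. Thus no unbiased rollout approximation of their correction, including the variant they leave to future work, improves the leading worst-case variance on this policy. Reward models with special algebraic structure can still allow a closed form.

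**Is the row-wise family large enough?** It can lose a factor of order $d$. Take uniform signs with $s(z_j,v)=ve_j$ and $f=b_d$. The row-wise correction vanishes because the inputs are orthogonal, and the estimator is $e_d+b_d\sum_{j<d}b_je_j$. Its variance is $d-1$, whereas $\Lambda=1$. This is consistent with their theorem, which optimizes only within that family.

**What is not covered?** The optimality statements are worst-case over rewards, and only Theorem 4.8 allows bias. Transitions are deterministic, as in Zhao et al. Theorem 4.7 concerns the on-policy optimum, and its polynomial is too large for direct use in language models. Learned or structured approximations of $F_z$ preserve unbiasedness, but we have not evaluated them experimentally.

## 6 Conclusion

Under parameter sharing, the variance that an unbiased estimator cannot remove is set by the top eigenvalue of the remaining Fisher information, evaluated at the worst stopping time. A matrix-weighted actor–critic recursion attains this limit, and adaptive search cannot improve on it. The correction needs information about the future of the policy, but no information about the reward beyond the values on one path.

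## A Appendix

### A.1 Proof for Lemma 4.1

Let $u$ be a vector-valued function of $b$. Put $u_j=\mathbb E[u\mid z_j]$ and $u_0=0$. By (1), (3) and Cauchy–Schwarz,

$$\big(\mathbb E[u^\top\hat g_{\rm AC}]\big)^2\le\operatorname{Var}f\cdot\sum_j\mathbb E[u_j^\top J_{z_j}u_j].$$

Let $\ell=\lfloor\log_2d\rfloor+1$. Each interval $(0,j]$ is a disjoint union of at most $\ell$ dyadic intervals $(a,a']$, all with $a'\le j$. The increment $\Delta=u_{a'}-u_a$ is a function of $z_{a'}$, and $\mathbb E[\sum_{j\ge a'}J_{z_j}\mid z_{a'}]=F_{z_{a'}}$. Summing over the dyadic intervals in $(0,d]$ gives

$$\sum_j\mathbb E[u_j^\top J_{z_j}u_j]\le\ell\sum_{(a,a']}\mathbb E[\Delta^\top F_{z_{a'}}\Delta]\le\ell^2\lambda_{\max}\,\mathbb E|u|^2 .$$

The last step holds because there are $\ell$ interval lengths, and the increments of any one length are orthogonal. Take $u=\hat g_{\rm AC}$. ∎

### A.2 Proof for Theorem 4.4

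We first prove two lemmas about adaptive queries.

**Lemma A.1.** *Let an instance depend on finitely many independent uniform signs $\zeta_i$. Suppose each possible query has a fixed set of indices whose signs determine its answer. Let $\pi_i$ be the probability that the algorithm makes a query whose set contains $i$. If $\hat g$ is unbiased on every instance, then, averaging also over the signs,*
$$\mathbb E|\hat g|^2\ge\sum_i\frac{|\mathbb E[\zeta_ig]|^2}{\pi_i},\qquad\text{with }0/0=0 .$$

*Proof.* Let $T$ record the algorithm's random seed and all signs attached to its queries. Then $\hat g$ is a function of $T$. For a fixed seed, changing the unrecorded signs does not change the run. They are therefore independent and uniform given $T$.

Thus $X_i=\mathbb E[\zeta_i\mid T]$ equals $\zeta_i$ if $i$ is recorded and zero otherwise. We have $\mathbb EX_i^2=\pi_i$. For $i\ne k$, we have $X_iX_k=\mathbb E[\zeta_i\zeta_k\mid T]$, so $\mathbb E[X_iX_k]=0$. Finally, unbiasedness gives $\mathbb E[\hat gX_i]=\mathbb E[\hat g\zeta_i]=\mathbb E[g\zeta_i]$. Apply Bessel's inequality. ∎

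**Lemma A.2.** *Consider the rewards $f=\sum_i\sigma_i\zeta_i\varphi_i$, with $w_i=|g(\varphi_i)|^2>0$. Suppose each query depends on at most one sign. Let an unbiased estimator satisfy $\operatorname{Var}\hat g\le t\sum_i\sigma_i^2$ for all $\sigma$ and $\zeta$, using at most $K$ sign-dependent queries in expectation. Then*
$$K\ge\sum_i\frac{w_i}{w_i+t}.$$

*Proof.* Put $a_i=w_i/(w_i+t)$ and $W=\sum_ia_i$, and choose $\sigma_i^2=a_i^2/w_i$. Since $\sum_i\pi_i\le K$, Lemma A.1 and Cauchy–Schwarz give

$$\mathbb E|\hat g|^2\ge\sum_i\frac{a_i^2}{\pi_i}\ge\frac{W^2}{K}.$$

On the other hand, $\mathbb E|g|^2=\sum_i\sigma_i^2w_i$, so $\mathbb E|\hat g|^2\le\sum_i\sigma_i^2(w_i+t)=W$. ∎

**Lower bound in part 1.** Fix an antichain $\mathcal A$ and discard its nodes with $w_z=0$. Let $u_z$ be a unit top eigenvector of $F_z$, and put

$$\varphi_z(b)=w_z^{-1/2}\,\mathbf 1\{z\preceq b\}\ u_z^\top\big(S(b)-\mathbb E[S\mid z]\big).$$

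These functions are orthonormal and have mean zero. Moreover,

$$g(\varphi_z)=w_z^{-1/2}P(z)F_zu_z=\sqrt{w_z}\,u_z .$$

Suppose $z$ is not a prefix of $b$. Then each set of leaves below $z_jv$ either contains all leaves below $z$ or is disjoint from them. Hence $\mathbb E[\varphi_z\mid z_jv]=0$, and the pass at $b$ does not depend on $\zeta_z$. At most one node of $\mathcal A$ is a prefix of $b$, so Lemma A.2 gives $K^*(t)\ge W(t)$.

**Upper bound in part 1.** Take $\mu$ from (6) with $m_z=\min\{1,w_z/t\}$. Its total mass is $\Phi(t)$. Let $\mathcal H$ consist of the nodes with $w_z\ge t$ and all their ancestors. Outside $\mathcal H$ we have $t\mu(z)\ge w_z$.

Apply Lemma 4.3, with the measure $t\mu$ in (5), to each maximal subtree outside $\mathcal H$. This gives vectors $x_b$, each computable from the pass at $b$ and zero when $\mu(b)=0$, such that

$$\sum_bx_b=\sum_{z\notin\mathcal H}P(z)c_z,\qquad \sum_b\frac{|x_b|^2}{\mu(b)}\le t\operatorname{Var}f .$$

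Partition the leaves into groups. Each node of $\mathcal H$ with no child in $\mathcal H$ defines one group, consisting of the leaves below it. Such a node has $w_z\ge t$, so its group has mass at least one. The remaining leaves form one more group.

Treat the groups independently. For a group of mass $M>0$, choose $N\in\{\lfloor M\rfloor,\lceil M\rceil\}$ with mean $M$. Make $N$ independent passes drawn from $\mu$ conditioned on that group. The expected total number of passes is $\Phi(t)$, and every node of $\mathcal H$ is visited with certainty. Return

$$\hat g=\sum_{z\in\mathcal H}P(z)c_z+\sum_{\text{sampled }b}\frac{x_b}{\mu(b)} .$$

This is unbiased by (1). Let $X=x_b/\mu(b)$ for one draw in a group. Since $\operatorname{Var}N\le M$, that group contributes variance

$$M\operatorname{Var}X+\operatorname{Var}N\,|\mathbb EX|^2\le M\,\mathbb E|X|^2=\sum_{b\text{ in the group}}\frac{|x_b|^2}{\mu(b)} .$$

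Summing over groups proves (2). The last inequality in part 1 follows from $\min\{1,w/t\}\le\min\{2w/(w+t),\,w/t\}$.

**Part 2.** An antichain attaining $\Lambda$ gives $W(t)\ge\Lambda/(t+\omega)$. Combine this with part 1.

**Part 3.** We may assume $\Lambda>0$. The upper bounds are (7) and the same construction with $\mu=\lambda_{\max}P$. For the first lower bound, use a maximizing antichain and $\sigma_z^2=w_z/\Lambda$, so that $\operatorname{Var}f=1$. Since $\sum_z\pi_z\le1$, Lemma A.1 gives

$$\mathbb E|\hat g|^2\ge\frac1\Lambda\sum_z\frac{w_z^2}{\pi_z}\ge\Lambda .$$

For an on-policy pass, use $f=\zeta\varphi_z$ at a node with $\lambda_z=\lambda_{\max}$. Then $\pi_z=P(z)$, and the bound is $w_z/P(z)=\lambda_{\max}$. ∎

### A.3 Proof for Theorem 4.5

Take $\hat Q=Q$ and the antichain rewards of Appendix A.2. Each oracle call or critic pass depends on at most one sign, so Lemma A.2 gives $N+K\ge W(t)$.

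Next take $\hat Q=0$ and the orthonormal functions $\varphi_b=\mathbf 1_{\{b\}}/\sqrt{P(b)}$, for the leaves with $S(b)\neq0$. Critic passes reveal nothing, each oracle call depends on at most one sign, and $|g(\varphi_b)|^2=P(b)|S(b)|^2$. Lemma A.2 gives $N\ge W_0(\tau)$.

For the upper bound, estimate $g(\hat f)$ by Theorem 4.4, using $\Phi(t)$ critic passes in expectation. Independently of this and of each other, select the leaves with probabilities

$$\pi_b=\frac{P(b)|S(b)|^2}{P(b)|S(b)|^2+\tau}.$$

At each selected leaf, make one oracle call and one critic pass, and add $P(b)(f(b)-\hat f(b))S(b)/\pi_b$ to the estimate. The added sum has mean $g(f-\hat f)$. Its variance is

$$\sum_{b:\,S(b)\ne0}(\pi_b^{-1}-1)P(b)^2|S(b)|^2(f(b)-\hat f(b))^2\le\tau\,\mathbb E(f-\hat f)^2. \qquad∎$$

### A.4 Proof for Theorem 4.6

Until the last step of each bound, we work within one context, and $P$ and $g$ refer to that context.

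**Upper bound.** Fix $q$ and put $\tilde f=(f-\mathbb Ef)P/q$. Then

$$\mathbb E_q\tilde f=0,\qquad \mathbb E_q[\tilde fS]=g,\qquad \operatorname{Var}_q\tilde f\le\sum_bP(b)^2/q(b).$$

A pass for $f$ determines a pass for $\tilde f$ under $q$, because

$$\mathbb E_q[\tilde f\mid zv]=(Q(z,v)-\mathbb Ef)\,P(zv)/q(zv).$$

The derivation of (7) uses only that the scores are conditionally centered. Apply it under $q$ with scores $\mathbb E_q[S\mid zv]-\mathbb E_q[S\mid z]$. Optimizing $q$ gives a one-pass estimator whose second moment is at most $B_x+\delta$, for any $\delta>0$.

Now sample context $x$ with probability proportional to $\rho_x\sqrt{B_x+\delta}$ and apply the importance weight. The second moment is at most $(\sum_x\rho_x\sqrt{B_x+\delta})^2$. Average $K$ copies and let $\delta\to0$.

**Lower bound, step 1: duality.** Choose a finite set $\mathcal U$ of unit vectors such that $\|C\|\le2\max_{u\in\mathcal U}u^\top Cu$ for every $C\succeq0$. A $1/4$-net of the sphere suffices. Write $\mathbf 1_z=\mathbf 1\{z\preceq b\}$. For $h>0$ with $\mathbb Eh\le1$, taking $q\propto P/h$ in the definition of $B_x$ gives

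$$\frac{B_x}2\le\max_{\mathcal A,\ (u_z)\in\mathcal U^{\mathcal A}}\ \sum_{z\in\mathcal A}\min_{a\in\mathbb R}\mathbb E\big[\mathbf 1_z(u_z^\top S-a)^2/h\big].$$

The right side is a maximum of finitely many convex functions of $h$. By the minimax theorem (Fan, 1953), its infimum over $h$ equals the infimum of one fixed convex combination of these functions.

Collecting terms in that combination gives pairs $i=(z_i,u_i)$ and weights $r_i>0$. Because each antichain meets a path at most once,

$$\sum_{i:\,z_i\preceq b}r_i\le1\qquad\text{for every }b. \tag{9}$$

For real numbers $a_i$, put $\xi_i=\sqrt{r_i}\,\mathbf 1_{z_i}(u_i^\top S-a_i)$ and $\xi=(\xi_i)_i$. Since $\inf_h\mathbb E[|\xi|^2/h]=(\mathbb E|\xi|)^2$, we obtain $\min_a\mathbb E|\xi|\ge\sqrt{B_x/2}$. The minimum exists by coercivity.

Fix a minimizer. Its subgradient condition provides functions $\psi_i$, supported below $z_i$, such that

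$$\mathbb E\psi_i=0,\qquad \sum_i\psi_i(b)^2\le1,\qquad \psi_i\xi_i\ge0,\qquad \sum_i\mathbb E[\psi_i\xi_i]\ge\sqrt{B_x/2}. \tag{10}$$

Here $\psi=\xi/|\xi|$ wherever $\xi\ne0$. Discard the indices for which $\psi_i$ is identically zero.

**Step 2: a bounded random reward.** Order the indices by the depth of $z_i$, and take independent signs $\zeta_i$. We define functions $\varphi_i$ and partial sums $M_i=\sum_{k\le i}\zeta_k\varphi_k$ recursively. Let $\psi_i^\pm$ be the positive and negative parts of $\psi_i$. With expectations over $b$, put

$$\chi_i=\mathbf 1\{\max_{k<i}|M_k|\le2\},\qquad m_i=\mathbb E\psi_i^+=\mathbb E\psi_i^-,\qquad m_i^\pm=\mathbb E[\chi_i\psi_i^\pm],$$

$$\varphi_i=\chi_i\Big(\frac{m_i^-}{m_i}\,\psi_i^+-\frac{m_i^+}{m_i}\,\psi_i^-\Big).$$

Then $\varphi_i$ has mean zero, is supported below $z_i$, and equals $\eta_i\psi_i$ with $0\le\eta_i\le1$. It depends only on earlier signs attached to prefixes of $z_i$. The final sum $M$ satisfies $|M|\le3$, because increments have size at most one and stop once the sum leaves $[-2,2]$.

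For fixed $b$, the sequence $M_i(b)$ is a martingale in the signs, with second moment at most one by (10). Kolmogorov's inequality gives $\mathbb E_\zeta\chi_i(b)\ge3/4$. Consequently $\mathbb E_\zeta m_i^\pm/m_i\ge3/4$. Since $yy'\ge y+y'-1$ on $[0,1]^2$, it follows that $\mathbb E_\zeta\eta_i(b)\ge1/2$ wherever $\psi_i(b)\neq0$.

Set $f=1/2+M/6$, which lies in $[0,1]$. Each $\varphi_k$ is independent of $\zeta_k,\zeta_{k+1},\dots$, so $\mathbb E_\zeta[\zeta_ig(f)]=\mathbb E_\zeta g(\varphi_i)/6$. Using $\mathbb E\varphi_i=0$ and $\psi_i\xi_i\ge0$, we get

$$\sqrt{r_i}\,u_i^\top\mathbb E_\zeta[\zeta_ig(f)]=\tfrac16\,\mathbb E_\zeta\mathbb E[\varphi_i\xi_i]\ge\tfrac1{12}\,\mathbb E[\psi_i\xi_i]. \tag{11}$$

**Step 3: counting passes.** Perform this construction independently in every context. Let $g=\sum_x\rho_xg_x$ now denote the full gradient, and put $\gamma_i=\mathbb E[\zeta_ig]$. By (10) and (11),

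$$\sum_i\sqrt{r_i}\,|\gamma_i|\ge\frac{\sqrt B}{12\sqrt2}.$$

As in Appendix A.2, the pass at $b$ is determined by the signs attached to prefixes of $b$. By (9), $\sum_ir_i\pi_i\le K$. Lemma A.1 and Cauchy–Schwarz give

$$\mathbb E|\hat g|^2\ge\sum_i\frac{|\gamma_i|^2}{\pi_i}\ge\frac{B}{288K}.$$

The vectors $g_x$ are independent, have mean zero, and satisfy $|g_x|^2\le\lambda_x\operatorname{Var}(f\mid x)\le\lambda_x$. Hence $\mathbb E|g|^2\le\sum_x\rho_x^2\lambda_x$. Subtracting this gives the claimed bound on the average variance, and so on its maximum. ∎

### A.5 Proof for Theorem 4.7

At each node $z$, draw $R$ independent continuations and average $\sum_{j>|z|}J_{z_j}$ over them. Each sample has mean $F_z$. It lies between $0$ and $d\kappa I$, because $J_y\preceq F_y\preceq\kappa I$ at every node $y$.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent, centered, symmetric $n\times n$ matrices with $X_k^2\preceq a^2I$, it gives

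$$\Pr\Big(\Big\|\frac1R\sum_{k=1}^RX_k\Big\|>\eta\Big)\le2n\,e^{-R\eta^2/(8a^2)}.$$

Take $a=d\kappa$ and $\eta=\varepsilon\kappa/(8d)$. Clip the eigenvalues of each average to $[0,\kappa]$, call the result $\hat F_z$, and set $\hat F_b=0$. If the average is within $\eta$ of $F_z$, clipping moves it by at most $\eta$. There are at most $V^d$ nodes, so $\|\hat F_z-F_z\|\le2\eta$ holds everywhere except with probability

$$\beta\le2nV^d\exp\big(-R\varepsilon^2/(512d^4)\big).$$

Define

$$D_z=\kappa\Big(1+\frac\varepsilon2+\frac{\varepsilon|z|}{2d}\Big)I-\hat F_z .$$

On the good event,

$$\sum_vp(v\mid z)D_{zv}-D_z\succeq J_z+\Big(\frac{\varepsilon\kappa}{2d}-4\eta\Big)I=J_z,\qquad D_b=(1+\varepsilon)\kappa I .$$

Lemma 4.3, applied to $\hat f$ and the matrices $P(z)D_z$, bounds the conditional second moment of $Y$ by $(1+\varepsilon)\kappa\operatorname{Var}\hat f$.

On every outcome, $(\varepsilon\kappa/2)I\preceq D_z\preceq2\kappa I$, so every weight has norm at most $4/\varepsilon$. By (1) and (3), $\mathbb E\sum_j|\hat c_j|^2\le\kappa\operatorname{Var}\hat f$. The conditional second moment is therefore always at most $(4/\varepsilon)^{2d}d\kappa\operatorname{Var}\hat f$.

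A choice $R=O(d^4\varepsilon^{-2}(d\log(4V/\varepsilon)+\log n))$ makes $\beta\le\varepsilon(\varepsilon/4)^{2d}/d$, which proves the bound. The algorithm uses only the matrices at the at most $dV$ children of its path. Generating these when they are needed gives the same law and costs at most $dVR$ rollouts. ∎

### A.6 Proof for Theorem 4.8

**The policies.** Put $m=\lfloor\sqrt d\rfloor$ and $L=\lfloor d/(m+1)\rfloor$. Divide the sequence into $L$ blocks, each consisting of an $m$-bit address followed by one active bit $x_j$. Ignore any leftover bits. Let $\delta$ be the power of two in $(1/(8\sqrt K),\,1/(4\sqrt K)]$. For large $d$, the assumptions on $K$ give

$$\delta\le1/4,\qquad \delta H_L\le1,\qquad 2^{m-1}\delta\in\mathbb N .$$

Choose $\sigma\in\{\pm1\}^L$ uniformly. At each prefix ending just before block $i$, independently select a uniformly random subset containing a fraction $(1+\delta\sigma_i)/2$ of the $2^m$ addresses. Label these addresses $+1$ and the others $-1$. Let $r_i$ be the label of the address taken in block $i$.

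Use the logistic policy of Example 4.2 at $\theta=0$. The active bit $x_j$ has feature

$$h_j=\sum_{i\le j}\frac{r_i}{j-i+1}\,e_i,$$

and all other bits have feature zero. For every fixed labeling, the variables $r_1,x_1,\dots,r_L,x_L$ are independent under the policy, with $\mathbb Er_i=\delta\sigma_i$.

**Their Fisher information.** Let $x_k$ be the first active bit not contained in $z$; if there is none, $F_z=0$. For a unit vector $u$ and $j\ge k$, write

$$u^\top h_j=\sum_{i\le k}\frac{u_ir_i}{j-i+1}+\sum_{k<i\le j}\frac{u_i(r_i-\delta\sigma_i)}{j-i+1}+\delta\sum_{k<i\le j}\frac{u_i\sigma_i}{j-i+1}.$$

Measure each term in the norm $(\mathbb E[\sum_{j\ge k}(\cdot)^2\mid z])^{1/2}$. The first is at most $\pi$ by Hilbert's inequality. The second is at most $\pi/\sqrt6$ by independence. The third is at most $\delta H_L\le1$ by Young's convolution inequality. Hence

$$\lambda_z\le(\pi+\pi/\sqrt6+1)^2<30 .$$

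**The gradient.** Let $f=\mathbf 1\{\sum_jx_j>0\}$. Symmetry, Hölder's inequality and $\mathbb E(\sum_jx_j)^4\le3L^2$ give

$$\beta:=\mathbb E[fx_1]=\frac{\mathbb E|\sum_jx_j|}{2L}\ge\frac1{2\sqrt{3L}} .$$

By independence, the coordinates of the gradient are $g_i=\beta\delta\sigma_iH_{L-i+1}$.

**Information in the passes.** The answer to a local pass is determined by the $L$ labels on its path, so reveal these labels. Compare two vectors $\sigma$ that differ only in coordinate $i$. Given the history, only a previously unseen label in block $i$ has a different law under the two, and each pass contains at most one such label.

At most $K\le2^m/8$ addresses have been examined at any prefix. The conditional probabilities of label $+1$ therefore lie in $[1/4,3/4]$ and differ by at most $8\delta/7$. Their Kullback–Leibler divergence is at most $(8\delta/7)^2\cdot16/3\le7\delta^2$. By the chain rule, the two transcripts have divergence at most $7K\delta^2\le7/16$. By Pinsker's inequality, their total variation distance is below $1/2$.

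Since $(y-a)^2+(y+a)^2\ge2a^2$ for all real $y$ and $a$, the average squared error in coordinate $i$ is at least $g_i^2/2$. Summing over coordinates, as in Assouad's method,

$$\mathbb E|\hat g-g|^2\ge\frac{\beta^2\delta^2}{2}\sum_{k=1}^LH_k^2\ge\frac{c\ln^2d}{K}.$$

Some policy in the family has at least this error. ∎
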